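# Partial Identifiability and Achievability from Uncoupled Interventions: Three per Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies causal representation learning (CRL) with a nonparametric latent model and a general transformation, when only an unknown subset of the latent nodes is intervened on. Two hard interventions are known to identify their target if they are **coupled**, meaning that the learner is told they share it. The coupling is also known to be unnecessary when every node is intervened on twice. We show that these two relaxations cannot be combined, and that the price of uncoupling is exactly **one more intervention per target**. For **identifiability**, three uncoupled hard interventions determine their target without observational data or faithfulness. With two, a single Gaussian data set can be consistent with every pairing of its environments, even given observational data. More precisely, two groupings of the environments can be confused if and only if they have the same groups of size at least three. For **achievability**, we find the groups with polynomially many rank tests and then fit one encoder. We also give a graphical condition and a monotonicity condition, each of which removes the need for the third intervention.

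## 1 INTRODUCTION

Let $Z=[Z_1,\dots,Z_n]^\top$ be latent variables generated by a causal graph $\mathcal G$, and suppose that we observe
$$X=g(Z)$$
for an unknown diffeomorphism $g$ from $\mathbb R^n$ onto $\mathcal X\subseteq\mathbb R^d$. The learner receives the law of $X$ in several environments, each produced by a hard intervention on one unknown node. When some nodes are never intervened on, the usual two questions take the following form.

- **Identifiability:** which of the intervened variables are determined by these laws?
- **Achievability:** how can they be computed?

Varıcı et al. (2024) proved that two interventions on *every* node, together with observational data, suffice even if the learner does not know which environments share a target. Varıcı et al. (2025) proved that two interventions on *one* node identify that node if the learner does know this. We ask whether uncoupling remains free when the interventions reach only part of the system. Our contributions are:

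- On identifiability, three uncoupled hard interventions per target are sufficient and, in the worst case, necessary. For $D$-dimensional targets the number is $D+2$, whereas $D+1$ coupled interventions suffice.
- On achievability, the algorithm **G**rouping **E**nvironments by **A**ffine **R**ank (GEAR) uses $O(N^3)$ rank tests on $N$ environments and one encoder fit. In the setting of Varıcı et al. (2024), this replaces up to $n!$ encoder fits.
- Given observational data, a third intervention is needed only on targets that have a parent outside the target set. If the interventions have monotone likelihood ratios and finite $\chi^2$-divergences, it is not needed at all.

**Table 1.** Results for general transformations and general latent models. All rows assume a form of interventional discrepancy.

| Work | Targets | Obs. data | Hard interventions per target | Targets recovered |
|---|---|---|---|---|
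| von Kügelgen et al. (2023) | all nodes | No | 2 coupled | Yes (faithful models) |
| Varıcı et al. (2024) | all nodes | Yes | 2 uncoupled | Yes |
| Varıcı et al. (2025) | any | No | 2 coupled | Yes |
| **Theorem 1** | any | No | 3 uncoupled | Yes |
| **Theorem 2** | any | Yes | 2 uncoupled | Not in general |
| **Theorem 3** | any | Yes | 2 uncoupled; 3 if a parent is not a target | Yes |
| **Theorem 4** | any three or more | No | 2 uncoupled, monotone, finite $\chi^2$ | Yes |

### 1.1 Background

Nonlinear mixtures cannot be unmixed from one distribution (Hyvärinen and Pajunen, 1999), and interventions are a standard source of the missing information (Schölkopf et al., 2021). An experimenter who cannot see the latent variables is unlikely to reach all of them, and is also unlikely to know which experiments reached the same one. These two limitations therefore tend to occur together.

### 1.2 Related Work

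The closest studies are the first three in Table 1. Varıcı et al. (2024) introduced uncoupled environments and named non-exhaustive interventions as a direction for future work. Varıcı et al. (2025) treated that direction for a coupled pair. We use their score-difference framework and their encoder step. What is new here is the analysis of the coupling when the target set is arbitrary.

Liang et al. (2023) introduced interventional discrepancy and its block version, assuming a known graph. Jin and Syrgkanis (2023) treat nonparametric models under soft interventions that are already grouped by target. Ng et al. (2025) need no grouping, but assume additive or heteroscedastic noise, faithfulness, and sufficient variation of the whole latent distribution. Lee et al. (2026) recover unknown multi-node targets in linear models.

Three of our techniques have precedents. Under linear mixing, rank tests are used to group environments (Squires et al., 2023) and to order them (Jin and Syrgkanis, 2023; Varıcı et al., 2025). Our counterexamples build on the measure-preserving rotations of Hyvärinen and Pajunen (1999), also used by Liang et al. (2023). Monotone likelihood ratios, and comparisons of their moments across environments, appear in the two-variable theorem of von Kügelgen et al. (2023).

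## 2 PROBLEM SETTING

**Notations.** We write $[n]=\{1,\dots,n\}$, $\partial_j=\partial/\partial z_j$ and $z_{<i}=(z_1,\dots,z_{i-1})$. The $i$-th unit vector is $u_i$. The standard normal pdf and cdf are $\varphi$ and $\Phi$, and $R_\theta$ is the planar rotation by $\theta$.

**Latent causal structure.** The observational pdf of $Z$ is
$$p(z)=\prod_{i=1}^n p_i(z_i\mid z_{\mathrm{Pa}(i)}),$$
with positive, continuously differentiable factors. The parents of $i$ are the other variables on which $p_i$ actually depends. For the analysis, nodes are numbered so that parents precede children. The symbol $\mathbb E$ denotes expectation under $p$.

**Intervention models.** Environment $a\in[N]$ has an unknown target $I^a\in[n]$. It replaces $p_{I^a}$ by a positive, continuously differentiable pdf $q_a(z_{I^a})$. Its latent pdf is thus
$$p^a=r_a\,p,\qquad r_a=q_a/p_{I^a}.$$
The observational environment has index $0$, with $r_0=1$ and $I^0=0$. Throughout, we assume the discrepancy condition of Varıcı et al. (2024, Theorem 1).

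**Assumption 1 (Interventional discrepancy).** For each $a\in[N]$, $\partial_{I^a}r_a\ne0$ almost everywhere. For $a\ne b$ with $I^a=I^b$, $(q_a/q_b)'\neq0$ almost everywhere.

**Interventional environments.** A node may be targeted any number of times, including zero.

**Definition 1 (Coupling).** The *coupling* of a model is the partition of $[N]$ according to target. Its blocks are called *classes*. The learner is not given the coupling.

**Score functions.** Let $p_X^a$ be the pdf of $X$ on $\mathcal X$ in environment $a$. The observed score difference $s_X^a-s_X^b$ is the gradient along $\mathcal X$ of
$$\log (p_X^a/p_X^b)=\log(r_a/r_b)\circ g^{-1}.$$
Put $v_a=\nabla\log r_a$, so that $v_0=0$. The chain rule gives (Varıcı et al., 2024, Lemma 2)
$$v_a(z)-v_b(z)=J_g(z)^\top\big[s_X^a(x)-s_X^b(x)\big],\qquad x=g(z).\tag{1}$$
The map $J_g(z)^\top$ is a bijection from the tangent space at $x$ to $\mathbb R^n$. Hence observed and latent score differences satisfy the same linear relations.

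**Statement of the objective.** Two models are *equivalent* if they have the same $\mathcal X$ and the same law of $X$ in every available environment. A feature is *identifiable* if all equivalent models share it.

**Definition 2 (Perfect recovery of a variable).** A function of $X$ *perfectly recovers* $Z_i$ if it equals $\psi(Z_i)$ for a diffeomorphism $\psi$ of $\mathbb R$. Variables and mechanisms are identified up to such maps and up to the labels of the nodes.

## 3 IDENTIFIABILITY AND ACHIEVABILITY RESULTS

The first two theorems together form the main result.

**Theorem 1 (Three Interventions).** In any model, the uncoupled interventional environments alone suffice for:

1. Identifiability: determining every class of size at least three;
2. Identifiability: perfectly recovering the target of each such class;
3. Achievability: obtaining both with Algorithm 1.

Nothing is assumed about the graph, or about how often the other nodes are targeted. The next theorem shows that no smaller class has such a guarantee.

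**Theorem 2 (Two Interventions).** Suppose that observational data is available.

1. Let $n\ge N+\lfloor N/2\rfloor$, and consider the laws on $\mathbb R^n$
$$P^0=\mathcal N(0,\mathbf I),\qquad P^a=\mathcal N(\sqrt2\,u_a,\mathbf I),\quad a\in[N].\tag{2}$$
Every partition of $[N]$ into pairs and singletons is the coupling of a model that generates (2). In that model, the target of a pair $\{a,b\}$ is $(X_a-X_b)/\sqrt2$.
2. Two partitions of $[N]$ are the couplings of some pair of equivalent models if and only if they have the same blocks of size at least three.

Take $N=2k$ with $k\ge2$. Suppose that the learner even knows, as in Varıcı et al. (2024), that the environments form two batches with the same $k$ targets. All $k!$ matchings between the batches still explain (2) exactly, and no intervened variable is common to all of these explanations.

This construction gives the targets parents that are never intervened on. We next show that third interventions can be confined to such targets.

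**Definition 3 (Anchored nodes).** Recursively along the causal order, a node is *anchored* if it is targeted at least three times, or if it is targeted twice and all its parents are anchored.

**Theorem 3 (Anchored Nodes).** In any model, observational data and the uncoupled environments suffice for:

1. Identifiability: determining the classes of the anchored nodes and perfectly recovering these nodes;
2. Identifiability: determining which of them have only anchored parents, and recovering the parents and mechanisms of those nodes;
3. Achievability: obtaining both with Algorithm 1.

In particular, all targets are anchored if each is intervened on at least twice, and those with a non-target parent at least three times. When every node is a target, this gives Theorem 1 of Varıcı et al. (2024) without the search over permutations.

One can instead restrict the interventions and leave the graph arbitrary. Call environment $a$ *monotone* if $r_a$ is strictly increasing in $z_{I^a}$ for all values of the parents, or strictly decreasing for all of them.

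**Theorem 4 (Monotone Interventions).** Suppose it is known that every class has size two. Assume that all interventional environments are monotone and that the $\chi^2$-divergences between available environments are finite. If there are at least three targets, or if observational data is available, the data suffices for:

1. Identifiability: determining the coupling, even among equivalent models that are not monotone;
2. Identifiability: perfectly recovering every target;
3. Achievability: obtaining both with Algorithm 1.

The excluded case of two targets without observational data is a real exception (Example 3).

Finally, we examine the scope of the threshold. Suppose that the targets take values in $\mathbb R^D$ for a known $D$. Replace Assumption 1 by the following block version: for any $D+1$ or fewer mechanisms of a target $i$, observational or interventional, the $z_i$-gradients of their logarithms are affinely independent almost everywhere. For $D=1$ this is Assumption 1.

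**Theorem 5 (Vector-valued Targets).** Without observational data, every class of size at least $D+2$ is identifiable, and so is its target up to a diffeomorphism of $\mathbb R^D$. A known class of size $D+1$ also determines its target. However, for every $k$ there are laws, including an observational one, for which every partition of $k(D+1)$ environments into blocks of size $D+1$ is a valid coupling, and different blocks have different targets.

**Proposition 1 (Soft Interventions).** Allow $q_a$ to depend on the parents of $I^a$, with the derivatives in Assumption 1 taken in $z_{I^a}$. For every $N$ there are laws, including an observational one, for which every partition of $[N]$ is a valid coupling.

Thus uncoupling costs one hard intervention in every dimension, while no number of soft interventions guarantees the coupling.

## 4 GEAR ALGORITHM

GEAR determines the coupling before fitting an encoder. Call a list of vector fields *dependent* if it is linearly dependent at every point. A *rank test* checks this for a list of observed score differences. By continuity and full support, the test amounts to checking that the Gram determinant of the list vanishes almost surely.

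Under the hypotheses of Theorem 4 we also use the moments
$$M(a,c;e)=\int_{\mathcal X}\frac{p_X^a\,p_X^c}{p_X^e}=\mathbb E\Big[\frac{r_a r_c}{r_e}\Big].$$
They are finite by the Cauchy–Schwarz inequality. For $S\subseteq[N]$, a pair $\{a,b\}\subseteq S$ *passes in* $S$ if
$$M(a,c;e)=M(b,c;e)\quad\text{for all } e\in S\setminus\{a,b\}\text{ and all available } c\notin\{a,b\}.\tag{3}$$

**Algorithm 1 (GEAR).** Whenever an $m$-th class is found, fix two of its members $a_m,b_m$ and put $\delta_m=s_X^{a_m}-s_X^{b_m}$.

**Step 1 – Large classes.** Find all triples $\{a,b,c\}\subseteq[N]$ for which $(s_X^b-s_X^a,\ s_X^c-s_X^a)$ is dependent. Merge overlapping triples into classes.

**Step 2 – Pairs.** For Theorem 1, skip this step.

- **(a) For Theorem 3.** With $k$ classes found, look for two unassigned environments $a,b$ such that $(\delta_1,\dots,\delta_k,\ s_X^a-s_X^0,\ s_X^b-s_X^0)$ is dependent. Add $\{a,b\}$ as a class. Repeat until there is no such pair.
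- **(b) For Theorem 4.** Start with $S=[N]$. Find a pair that passes in $S$, add it as a class, and remove it from $S$. Repeat until $S$ is empty.

**Step 3 – Encoder.** With $k$ classes found, choose a diffeomorphism $h:\mathcal X\to\mathbb R^n$ such that
$$\log\big(p_X^{a_m}/p_X^{b_m}\big)\circ h^{-1}\ \text{ depends only on coordinate } m,\qquad m\in[k].\tag{4}$$
Output $\hat Z_m=h_m(X)$ for $m\in[k]$.

**Step 4 – Mechanisms.** Given observational data, check for each $m$ whether $p_X^{a_m}/p_X^0$ is a function of $\hat Z_1,\dots,\hat Z_k$. If it is, divide the pdf of $\hat Z_m$ in environment $a_m$ by this function. Output the quotient as the mechanism of $\hat Z_m$, and the other variables on which it depends as the parents.

**Remark 1.** Condition (4) says that $k$ columns of the score change matrix of Varıcı et al. (2024) vanish off the diagonal. As in that paper, the guarantees concern population quantities and assume an oracle for this fit. GEAR calls the oracle once. Steps 1 and 2(a) use $O(N^3)$ rank tests, and Step 2(b) uses $O(N^3)$ moments.

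**Remark 2.** If all mechanisms are real-analytic, every minor formed from the vectors $v_a-v_b$ is either identically zero or nonzero almost everywhere. By (1), the exact scores at one random sample then decide all rank tests almost surely. The map $g$ need not be analytic.

## 5 PROPERTIES OF GEAR

This section states the lemmas behind the algorithm and the lower bound. Appendix A proves Lemmas 1–3, Appendix B the positive results, and Appendix C the impossibility results.

### 5.1 Properties of Score Functions

The first lemma is a pointwise form of the score sparsity used by Varıcı et al. (2024).

**Lemma 1 (Score Changes).** Let $I^a=i$. For $j\neq i$ we have $[v_a]_j=-\partial_j\log p_i$, which vanishes identically if and only if $j\notin\mathrm{Pa}(i)$. Moreover, there is an open dense set $\mathcal Z\subseteq\mathbb R^n$ on which:

1. $[v_a]_{I^a}\neq0$ for all $a\in[N]$;
2. $v_a-v_b$ is a nonzero multiple of $u_i$ whenever $a\ne b$ and $I^a=I^b=i$.

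So the scores of a class lie on a line. The key fact is that no other three scores lie on a line at every point.

**Lemma 2 (Collinearity).** Distinct environments $a,b,c\in[N]$ share a target if and only if $(v_b-v_a,\ v_c-v_a)$ is dependent.

Sparsity alone does not prove this. It allows an intervention on a parent to lie on the line spanned by two interventions on its child. That case is excluded because the child's mechanism integrates to one.

**Lemma 3 (Parent Test).** Let $A$ be the set of targets of $k$ classes with representatives $a_m,b_m$. Let $a\ne b$ have targets outside $A$. The list
$$(v_{a_1}-v_{b_1},\ \dots,\ v_{a_k}-v_{b_k},\ v_a,\ v_b)$$
is dependent if and only if $I^a=I^b$ and $\mathrm{Pa}(I^a)\subseteq A$.

### 5.2 Analysis of Algorithm Steps

Lemmas 2 and 3 justify Steps 1 and 2(a). The next two justify Steps 2(b) and 3.

**Lemma 4 (Moment Test).** Suppose that every class has size two, and let $S$ be a nonempty union of classes.

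1. The class in $S$ with the largest target passes in $S$.
2. Under the hypotheses of Theorem 4, every pair that passes in $S$ is a class.

**Lemma 5 (Encoder; Varıcı et al., 2024, 2025).** Suppose that $I^{a_m}=I^{b_m}=i_m$ for distinct nodes $i_1,\dots,i_k$. Then (4) has a solution, and for every solution $h_m(X)$ perfectly recovers $Z_{i_m}$.

For the lower bound, we must present shifts of two independent Gaussians $X_a,X_b$ as two hard interventions on one variable. The target has to be $X_a-X_b$. The obstacle is that both shifts also move $X_a+X_b$. We hide this movement with a measure-preserving flow whose time parameter is a function of the target.

**Lemma 6 (Averaging Flow).** Let $\lambda(s,t)=\varphi(s+1)/\varphi(s)$. There is a smooth flow $(\Theta_\tau)_{\tau\in\mathbb R}$ on $\mathbb R^2$ that preserves $\mathcal N(0,\mathbf I)$, has real-analytic trajectories, and satisfies $\Theta_1=\mathrm{id}$ and
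$$\int_0^1\lambda(\Theta_\tau w)\,d\tau=1\qquad\text{for every } w\in\mathbb R^2.\tag{5}$$

## 6 WORKED EXAMPLES

We report no simulations. The following exact examples illustrate the theorems and their limits.

**Example 1 (An inaccessible root).** Consider the chain $1\to2\to\dots\to n$, where node 1 cannot be intervened on. Use three interventions on node 2 and two on each later node. Then nodes $2,\dots,n$ are anchored. Theorem 3 recovers all of them, together with the mechanisms of nodes $3,\dots,n$.

**Example 2 (Edges into the remaining nodes).** Let $\eta\sim\mathcal N(0,\mathbf I)$ consist of two non-target roots. Let $Z_i$ be a further root, and let $Z_j=\eta_1+\varepsilon$ with Gaussian noise $\varepsilon$. Apply any hard interventions to $Z_i$ and $Z_j$. In every environment, $\eta'=R_{-Z_i}\eta$ is standard normal and independent of $Z_i$. Using $\eta'$ as the roots gives an equivalent model with $Z_j=[R_{Z_i}\eta']_1+\varepsilon$, which has an edge $i\to j$. Hence the restriction on parents in Theorem 3(2) cannot be dropped.

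**Example 3 (Monotone interventions).** Let $Z_i=f_i(Z_{\mathrm{Pa}(i)})+\varepsilon_i$ with bounded $f_i$ and standard normal $\varepsilon_i$. Let each intervention on $i$ be $\mathcal N(\mu,1)$, with distinct means outside the range of $f_i$. Then $\log r_a$ is linear in $z_i$, with a bounded slope of constant sign, so the environments are monotone and the divergences are finite.

Two targets are not enough without observational data, even in this family. Take four laws $\mathcal N(\mu,\mathbf I)$ on $\mathbb R^2$ with means $(1,0)$, $(-2,0)$, $(0,1)$ and $(0,2)$. They are shifts along the two axes from the origin. But the line through $(1,0)$ and $(0,1)$ is perpendicular to the line through $(-2,0)$ and $(0,2)$. So they are also shifts along rotated axes from the intersection point $(-\tfrac12,\tfrac32)$, with a different coupling.

## 7 CONCLUSION

When interventions reach only some latent nodes, knowing the coupling is worth exactly one hard intervention per target in the worst case. Classes of size three or more can always be read from score differences, while pairs and singletons may be completely undetermined. The extra intervention can be saved when the parents are anchored or the interventions are monotone.

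Theorem 2 is exact as a statement about partitions, over all graphs. For a fixed graph, we have proved only that being anchored is sufficient. A necessary and sufficient graphical condition remains open, as does a finite-sample analysis of the rank tests.

# Supplementary Material

## A Score Function Properties under Interventions

### A.1 Proof of Lemma 1

We have $\log r_a=\log q_a(z_i)-\log p_i(z_i\mid z_{\mathrm{Pa}(i)})$, which gives the first claim. If $I^b=i$ as well, then $v_a-v_b=(\log (q_a/q_b))'(z_i)\,u_i$. Let $\mathcal Z$ be the set on which all the finitely many derivatives in Assumption 1 are nonzero. It is open by continuity, and it is dense because it has full measure. ∎

Linear dependence is a closed condition. A list of continuous fields is therefore dependent if and only if it is linearly dependent at every point of $\mathcal Z$.

### A.2 Proof of Lemma 2

**One target.** If the common target is $i$, both differences are multiples of $u_i$, so they are dependent.

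**Three targets.** Order the environments by target. Each $v_a$ vanishes beyond coordinate $I^a$, and on $\mathcal Z$ it is nonzero at that coordinate. Hence $v_a,v_b,v_c$ are linearly independent on $\mathcal Z$, and so are the two differences.

**Two targets.** Collinearity is symmetric in $a,b,c$, so we may assume $I^a=I^b=i$ and $I^c=j\ne i$. Suppose that the differences are dependent. On $\mathcal Z$, $v_b-v_a$ is a nonzero multiple of $u_i$, so $v_c-v_a$ is a multiple of $u_i$ too. Taking coordinate $j$ and using continuity,
$$\partial_j\log r_c=-\partial_j\log p_i\qquad\text{on }\mathbb R^n.\tag{6}$$
The left side is nonzero on $\mathcal Z$. Thus $j\in\mathrm{Pa}(i)$, so $j<i$ and $r_c$ does not depend on $z_i$. By (6), the product $r_c\,p_i$ does not depend on $z_j$. Then neither does
$$\int r_c\,p_i\,dz_i=r_c .$$
This contradicts Assumption 1. ∎

### A.3 Proof of Lemma 3

On $\mathcal Z$, the first $k$ vectors form a basis of $\mathrm{span}\{u_i:i\in A\}$. Let $\pi$ delete the coordinates in $A$. The list is linearly dependent at $z\in\mathcal Z$ exactly when $\pi v_a(z)$ and $\pi v_b(z)$ are.

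If $I^a\ne I^b$, their minor on coordinates $I^a,I^b$ is triangular with nonzero diagonal, so they are independent.

If $I^a=I^b=i$, their difference is a nonzero multiple of $u_i$. They are then dependent at $z$ exactly when $[v_a(z)]_j=0$ for all $j\notin A\cup\{i\}$. By Lemma 1 and continuity, this holds throughout $\mathcal Z$ if and only if $\mathrm{Pa}(i)\subseteq A$. ∎

## B Proofs of Identifiability Results

### B.1 Proof of Lemma 4

Since $q_a$ integrates to one, $\mathbb E[r_a\mid Z_{<I^a}]=1$. By Tonelli's theorem,
$$\mathbb E[r_a f]=\mathbb E[f]\qquad\text{for every measurable } f\ge0 \text{ of } Z_{<I^a}.\tag{7}$$
Recall also that $r_c$ depends only on $z_1,\dots,z_{I^c}$.

**Part 1.** Let $\{a,b\}$ be the class in $S$ with the largest target $i$, and let $e,c$ be as in (3). Then $I^e<i$ and $I^c\ne i$. If $I^c<i$, then (7) shows that both moments equal $\mathbb E[r_c/r_e]$. If $I^c>i$, apply (7) first to $r_c$ and then to $r_a$ or $r_b$. Both moments then equal $\mathbb E[1/r_e]$.

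**Part 2.** Let $a,b\in S$ with $i=I^a<I^b$. We show that (3) fails. Let $e$ be the other member of the class of $a$, so that $e\in S\setminus\{a,b\}$. By hypothesis there is an available $c$, possibly $c=0$, with $I^c\notin\{I^a,I^b\}$.

Put $W=r_c$ if $I^c<i$, and $W=1$ otherwise. In both cases $W$ is a positive function of $Z_{<i}$. Use (7) to remove the factors whose targets exceed $i$, largest target first. This gives
$$M(a,c;e)=\mathbb E[W r_a/r_e],\qquad M(b,c;e)=\mathbb E[W/r_e].$$
Both are finite, so $r_a/r_e$ and $1/r_e$ have almost surely finite conditional means given $Z_{<i}$. Since $\mathbb E[r_a\mid Z_{<i}]=1$,
$$M(a,c;e)-M(b,c;e)=\mathbb E\big[W\,\mathrm{Cov}(r_a,\,1/r_e\mid Z_{<i})\big].\tag{8}$$

Let a tilde denote evaluation at a conditionally independent copy $\tilde Z_i$ of $Z_i$. The conditional covariance equals
$$\tfrac12\,\mathbb E\big[(r_a-\tilde r_a)(1/r_e-1/\tilde r_e)\mid Z_{<i}\big].$$
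Almost surely $Z_i\ne\tilde Z_i$. By monotonicity the product is then nonzero, and its sign is the same for all values of the variables. Hence (8) is nonzero. ∎

### B.2 Proof of Lemma 5

A suitable permutation of the coordinates of $g^{-1}$ solves (4). Now let $h$ be any solution, and put $f=h_m\circ g$ and $i=i_m$. By (4),
$$\log(q_{a_m}/q_{b_m})(z_i)=\ell(f(z))$$
for a continuously differentiable $\ell$. On $\mathcal Z$, the gradient of the left side is a nonzero multiple of $u_i$. Hence $\partial_jf=0$ for $j\ne i$ on $\mathcal Z$, and by continuity everywhere. So $f(z)=\psi(z_i)$. Since $h\circ g$ is a diffeomorphism of $\mathbb R^n$, the map $\psi$ is onto and $\psi'$ never vanishes. ∎

### B.3 Proofs of Theorems 1, 3 and 4

Algorithm 1 uses only $\mathcal X$ and the observed laws. An output that is correct for every model generating these laws is therefore identifiable.

**Theorem 1.** By (1) and Lemma 2, Step 1 finds exactly the triples contained in a class. Merging them gives the classes of size at least three. Lemma 5 recovers their targets. ∎

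**Theorem 3.** Let $A$ be the set of targets of the classes found so far. After Step 1 it consists of the nodes targeted at least three times. By Lemma 3, each round of Step 2(a) adds a true class, whose target is intervened on twice and has all its parents in $A$. So $A$ contains only anchored nodes.

If some anchored node is missing from $A$, the smallest such node is targeted twice and has all its parents in $A$. By Lemma 3, Step 2(a) then continues. It therefore stops exactly when $A$ is the anchored set, and Lemma 5 recovers these variables.

For $i=I^{a_m}$, the observed ratio in Step 4 equals $q_{a_m}/p_i$. It is a function of $Z_A$, equivalently of $\hat Z_1,\dots,\hat Z_k$, if and only if $\mathrm{Pa}(i)\subseteq A$. In environment $a_m$ the pdf of $Z_i$ is $q_{a_m}$. Writing $\hat Z_m=\psi(Z_i)$, the quotient in Step 4 is $p_i/|\psi'|$. This is the mechanism of node $i$ in the recovered coordinates. Apart from $\hat Z_m$, it depends on exactly the recovered parents. ∎

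**Theorem 4.** Step 1 finds nothing, by Lemma 2. By Lemma 4, Step 2(b) always finds a pair, and every pair it finds is a class. Lemma 5 then recovers all targets.

Now consider any equivalent model whose classes have size two. By Lemma 4(1), which does not use monotonicity, its class with the largest target passes in $[N]$. Passing depends only on the observed laws, so by Lemma 4(2) this is a class of the true model. After its removal, the remaining set is a union of classes in both models. Repeating the argument shows that the couplings agree. Lemma 5 then applies to both models with the same $h$. ∎

### B.4 Proof of Theorem 5: Sufficiency

Let $\mathcal Z$ be the open, full-measure set on which all block discrepancy conditions hold, and let $n$ denote the total latent dimension. We claim that $D+2$ environments share a target if and only if their vectors $v_a$ are affinely dependent at every point. There are three cases.

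- *All share a target.* Their differences lie in the $D$-dimensional coordinate subspace of that target, so the vectors are affinely dependent.
- *Each target occurs at most $D$ times.* Apply block discrepancy to these mechanisms together with the observational one. On $\mathcal Z$, the vectors with a common target have linearly independent components in that target's block. By block triangularity, all the vectors are linearly independent.
- *Target $i$ occurs $D+1$ times, and one environment $c$ has target $j\neq i$.* On $\mathcal Z$ the first $D+1$ vectors are affinely independent and agree outside block $i$. Dependence would put $v_c$ in their affine hull. This gives (6) for every coordinate of block $j$, and the contradiction of Appendix A.2 follows.

So the classes of size at least $D+2$ are identifiable.

Now take $D+1$ environments known to share a target $i$. Choose a diffeomorphism $h:\mathcal X\to\mathbb R^n$ such that their log-ratios depend only on its first $D$ components. A permutation of $g^{-1}$ is one such choice. Let $f$ consist of these components composed with $g$.

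On $\mathcal Z$, the gradients of the log-ratios span the coordinate subspace of block $i$. They also lie in the $D$-dimensional row space of $J_f$, so the two spaces coincide. By continuity $f(z)=\psi(z_i)$, where $\psi$ is a surjective local diffeomorphism of $\mathbb R^D$. Each level set of $f$ is connected, because $h\circ g$ is a diffeomorphism. It is also the product of a discrete fiber of $\psi$ with $\mathbb R^{n-D}$. Hence each fiber is a single point, and $\psi$ is a diffeomorphism. ∎

## C Proofs of Impossibility Results

### C.1 Proof of Lemma 6

We write $\lambda(s)=e^{-s-1/2}$, since $\lambda$ does not depend on $t$. Let
$$F(s)=\Phi(s+1)-\Phi(s)>0,\qquad\text{so that}\qquad F'=(\lambda-1)\varphi .$$
Define the real-analytic vector field $\xi$ by
$$\dot s=-t\,F(s)/\varphi(s),\qquad \dot t=1-\lambda(s).\tag{9}$$
With $\nu(s,t)=\varphi(s)\varphi(t)$, we have $\nu\xi=\big(F(s)\varphi'(t),\,-F'(s)\varphi(t)\big)$. Thus $\mathrm{div}(\nu\xi)=0$.

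**The orbits are closed.** The only critical point of $F$ is $s_0=-\tfrac12$, where $F''(s_0)=-\varphi(s_0)<0$. Also, $F\to0$ at $\pm\infty$. Hence
$$y(s)=\mathrm{sgn}(s-s_0)\sqrt{2\log\big(F(s_0)/F(s)\big)}$$
is a smooth diffeomorphism of $\mathbb R$ with $y'>0$. Differentiating $F=F(s_0)e^{-y^2/2}$ gives $1-\lambda=\omega y$, where $\omega=y'F/\varphi>0$. Regard $\omega$ as a function of $y$. In the coordinates $(y,t)$, system (9) reads
$$\dot y=-\omega(y)\,t,\qquad \dot t=\omega(y)\,y .$$
The orbits are therefore the origin and the circles around it. The function
$$T(y,t)=\int_0^{2\pi}\frac{d\theta}{\omega(y\cos\theta-t\sin\theta)}$$
is smooth, positive and constant on orbits. On each circle it equals the period.

**The flow.** Let $\Theta$ be the flow of $T\xi$. It is complete and smooth, and $\Theta_1=\mathrm{id}$. Its trajectories are those of $\xi$ with time rescaled by a constant, so they are real-analytic. Since
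$$\mathrm{div}(\nu T\xi)=T\,\mathrm{div}(\nu\xi)+\nu\,\xi\cdot\nabla T=0,$$
Liouville's theorem shows that $\Theta$ preserves $\mathcal N(0,\mathbf I)$. Finally, the coordinate $t$ returns to its initial value at time one, so
$$0=T(w)\int_0^1\big(1-\lambda(\Theta_\tau w)\big)\,d\tau .$$
This is (5). ∎

### C.2 Proof of Theorem 2

**Part 1.** Fix a partition into pairs and singletons. Assign to each pair its own spare coordinate among $X_{N+1},\dots,X_n$. This splits the coordinates into groups that are independent in every environment, and each environment changes the law of one group. It therefore suffices to build a model for each group.

For a singleton $\{a\}$, take $X_a$ as an isolated node whose mean is shifted. Unused coordinates are isolated non-target nodes.

For a pair $\{a,b\}$ with spare coordinate $t$, make the rigid change of variables
$$z=\frac{x_a-x_b}{\sqrt2},\qquad s=\frac{x_a+x_b}{\sqrt2}-1,\qquad w=(s,t).$$
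The pdf of $(w,z)$ is

- $\nu(w)\varphi(z-1)$ in environment $a$;
- $\nu(w)\varphi(z+1)$ in environment $b$;
- $\nu(w)\lambda(w)\varphi(z)$ in every other environment, including $0$.

Now put $\eta=\Theta_{-\Phi(z)}(w)$. By Lemma 6, the map $(w,z)\mapsto(\eta,z)$ is a smooth diffeomorphism of $\mathbb R^3$ that preserves the measure $\nu(w)\,dw\,dz$. The three pdfs become
$$\nu(\eta)\varphi(z-1),\qquad\nu(\eta)\varphi(z+1),\qquad\nu(\eta)\,p_*(z\mid\eta),$$
where
$$p_*(z\mid\eta)=\varphi(z)\,\lambda\big(\Theta_{\Phi(z)}\eta\big).$$
This function is smooth and positive. Substituting $\tau=\Phi(z)$ in (5) gives $\int p_*(z\mid\eta)\,dz=1$ for every $\eta$.

We have thus obtained a causal model with non-target roots $\eta_1,\eta_2$ and a third node $z$ with mechanism $p_*$. Environments $a$ and $b$ are hard interventions on $z$, with pdfs $\varphi(z-1)$ and $\varphi(z+1)$.

It remains to check Assumption 1. The log-ratio of the two interventions is $2z$. Their log-ratios to $p_*$ are
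$$\pm z+\big[\Theta_{\Phi(z)}\eta\big]_1 .$$
For fixed $\eta$, the second term is real-analytic in $z$, and it is bounded because the orbit is compact. So the sum is analytic and nonconstant, and its derivative has isolated zeros. By Fubini's theorem the derivative is nonzero almost everywhere.

**Part 2.** Necessity follows from Theorem 1. For sufficiency, suppose that two partitions have the same blocks of size at least three. For each such block, use one isolated standard normal node, and let the environments of the block shift its mean by distinct nonzero amounts. On the remaining environments both partitions consist of pairs and singletons. Realize them on further independent coordinates using Part 1. The two resulting models are equivalent. ∎

### C.3 Proof of Theorem 5: Necessity

Let $N=k(D+1)$. On $\mathbb R^{N+k}$ take $P^0=\mathcal N(0,\mathbf I)$ and $P^a=\mathcal N(\sqrt{D+1}\,u_a,\mathbf I)$. For a block $K$ of size $D+1$, take a spare coordinate $t$ and put
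$$s=(D+1)^{-1/2}\sum_{a\in K}x_a-1 .$$
Let $z\in\mathbb R^D$ be orthonormal coordinates of the projection of $x_K$ onto the sum-zero subspace. In environment $a\in K$, the vector $(s,t)$ is standard normal and independent of $z\sim\mathcal N(\mu_a,\mathbf I)$. The means $\mu_a$ are the vertices of a regular simplex centered at $0$.

Put $\eta=\Theta_{-\Phi(z_1)}(s,t)$. As in Appendix C.2, the environments in $K$ become hard interventions on $z$, whose observational mechanism is
$$\lambda(\Theta_{\Phi(z_1)}\eta)\prod_{l=1}^D\varphi(z_l).$$

The $z$-gradients of the log-mechanisms are $-z+\mu_a$ and $-z+\beta u_1$, where
$$\beta=\partial_{z_1}\log\lambda(\Theta_{\Phi(z_1)}\eta).$$
For fixed $\eta$, the function $\beta$ is analytic in $z_1$. It tends to $0$ as $z_1\to\infty$, being $\varphi(z_1)$ times a bounded function. Any $D+1$ points of $\{0\}\cup\{\mu_a:a\in K\}$ are affinely independent. So each determinant in the block discrepancy condition is analytic in $z_1$ and nonzero for large $z_1$, and hence nonzero almost everywhere.

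Finally, different blocks $K$ give projections onto different subspaces. Their targets are therefore not functions of one another. ∎

### C.4 Proof of Proposition 1

Under $P^0$, let $W_1,\dots,W_N\sim\mathcal N(0,\mathrm{diag}(1,2))$, with common pdf $\gamma$, and let $V_1,\dots,V_N\sim\mathcal N(0,1)$, all independent. Let environment $a$ multiply the joint pdf by $r_a=1+\tanh([W_a]_1)$.

Given a partition, assign to each block $K$ its own coordinate $z$ among the $V$'s. Put $\theta=2\pi\Phi(z)$ and $\eta_a=R_{-\theta}W_a$ for $a\in K$. Under $P^0$, the pdf of $(\eta_K,z)$ is
$$\varphi(z)\prod_{a\in K}\gamma(R_\theta\eta_a).$$
Factorize it by the chain rule with $z$ last. The factors are smooth and positive. Since $\gamma$ is not isotropic, every coordinate of $\eta_K$ is a parent of $z$.

Given $\eta_K$, the law of $\theta$ is invariant under adding $\pi$ modulo $2\pi$, because $\gamma$ is even. This half-turn changes the sign of $r_a-1=\tanh([R_\theta\eta_a]_1)$. Hence $\mathbb E[r_a\mid\eta_K]=1$, so environment $a$ changes only the mechanism of $z$.

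For almost every $\eta_K$, the vectors $\eta_a$ are nonzero and distinct. The functions $r_a$ are then analytic in $z$, nonconstant and distinct. They all have conditional mean one, so no ratio $r_a/r_b$ is constant either. Assumption 1 follows. ∎
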